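# A variable metric splitting method with minimum violation of all previous quasi-Newton equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan (2020) derived variable metric updates by minimizing a measure of violation of the previous quasi-Newton equations. We ask for which iteration such a matrix is optimal, and show that the measure governs the contraction of relaxed Douglas–Rachford splitting for $0\in g(x)+h(x)$. We assume that $g$ is strongly monotone and Lipschitz continuous, $h$ is maximal monotone and the resolvents are exact. The metric is chosen among scalar, diagonal, block diagonal or full matrices to minimize the weighted violation of all previous quasi-Newton equations for $g$. The resulting method needs no problem constants and converges globally. Its R-factor is at most the contraction bound of the best fixed metric in the class. For linear $g$, no fixed metric in the class guarantees a smaller factor for all $h$. With full matrices and $g$ continuously differentiable near the solution, the asymptotic bound depends on $g$ only through the asymmetry of its Jacobian. An explicit nonasymptotic estimate is also given.

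**Keywords:** Variable metric methods, quasi-Newton equations, variationally derived methods, Douglas–Rachford splitting, metric selection, global convergence

## 1 Introduction

We consider the problem of finding $x\in\mathcal R^N$ with

$$0\in g(x)+h(x), \tag{1.1}$$

where $g:\mathcal R^N\to\mathcal R^N$ is continuous and monotone and $h$ is maximal monotone. It includes constrained convex minimization, where $g=\nabla f$ and $h$ is a normal cone, and convex–concave saddle point problems.

Variable metric (VM) methods construct a symmetric positive definite matrix $H=B^{-1}$ from the differences $s_j=x_{j+1}-x_j$, $y_j=g(x_{j+1})-g(x_j)$. Let these be the columns of $S,Y$. The quasi-Newton (QN) equations $HY=S$ cannot hold unless $A=S^TY$ is symmetric. Vlček and Lukšan [19] therefore minimize the trace of

$$\Delta=(HY-S)^TB(HY-S) \tag{1.2}$$

over a family of block updates and obtain the solution in closed form. They use it only when $A$ is nearly symmetric, and their convergence theorem does not relate the violation to the rate. This suggests a question: *is there an iteration for which minimum violation gives the best rate, even when the violation stays large?*

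We show that the Douglas–Rachford (DR) method with relaxation parameter $\lambda$ is such an iteration, if rates are measured in the worst case over $h$ and compared with those of fixed metrics. The speed of this method, and of its dual form ADMM, depends strongly on the metric. If $g=\nabla f$ and $f$ is smooth and strongly convex with condition number $\kappa$ in the chosen metric, the optimal stepsize gives the tight factor

$$1-\lambda+\lambda\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{1.3}$$

see Giselsson and Boyd [8], and [7] for general $g$. In [8] the metric is selected beforehand from known curvature bounds.

Without such bounds one uses adaptive rules, such as residual balancing [10], spectral estimates [20], or quotients of norms of dual and primal quantities [16, 17]. Their convergence proofs, where available, require the changes of the parameter to be summable. We know of no proof that one of these rules attains (1.3), even for a scalar parameter.

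For strongly monotone Lipschitz continuous $g$, our method attains the bound of the best fixed metric in a prescribed class, with no knowledge of the problem. In particular it attains (1.3) with $\kappa$ minimized over the class.

Several ingredients are known. Up to a constant, $\operatorname{Tr}\Delta$ is the preconditioner criterion of Li [14], who also gave its minimizer, and it serves as a penalty in [3, 13]. The proof in Section 3 uses the "be the leader" argument [12] and a determinant potential as in [9]. The rule for infrequent updating comes from [1]. Online learning has been used to compete with the best preconditioner for gradient descent [5, 6] and to construct QN methods for monotone equations [11]. Those methods only evaluate $g$, whereas splitting uses its resolvent, so the rates are not directly comparable.

Section 2 relates the violation to the DR method. In Section 3 we derive the metric and estimate its violation of the next, not yet known, QN equation. Section 4 characterizes the best fixed metric. The algorithm is stated in Section 5 and analyzed in Section 6.

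We often drop the index $k$ and write $+$ for $k+1$. The letter $B$, with any index or accent, denotes the inverse of the corresponding $H$. We write $|z|_B^2=z^TBz$, use $\le$ for the semidefinite ordering and $\|\cdot\|_*$ for the sum of singular values. For a pair $(s,y)$ we put $b=s^Ty$ and $\sigma(H)=s^TBs+y^THy$, so that

$$\Delta(H)=|s-Hy|_B^2=\sigma(H)-2b,\qquad |s+Hy|_B^2=\sigma(H)+2b. \tag{1.4}$$

## 2 The Douglas–Rachford and Peaceman–Rachford methods

Given $x$, $H$ and $\lambda\in(0,1]$, one iteration determines $p,v$ and then $x_+$ from

$$p+Hv=x-Hg(x),\qquad v\in h(p), \tag{2.1}$$

$$x_++Hg(x_+)=x+Hg(x)+2\lambda(p-x). \tag{2.2}$$

Both problems have unique solutions by Minty's theorem [2]. The choice $\lambda=1/2$ gives the DR method and $\lambda=1$ the Peaceman–Rachford method [15]. As in [16], the point $x$ is retained when $H$ changes.

The residual $\varrho(x,H)=|p-x|_B$ vanishes exactly at the solutions of (1.1). By (2.2),

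$$s+Hy=2\lambda(p-x). \tag{2.3}$$

The following lemma expresses the usual contraction argument in terms of the violation.

**Lemma 2.1.** *Let $\varrho(x,H)>0$ and $\delta=\Delta(H)/(\Delta(H)+4b)$. Then*

$$\varrho(x_+,H)\le\big(1-\lambda+\lambda\sqrt\delta\,\big)\,\varrho(x,H).$$

**Proof.** Let $p',v'$ solve (2.1) at $x_+$ with the same $H$. Put $\hat s=p'-p$, $\hat y=v'-v$ and $z=\hat s-H\hat y$. Subtraction gives $\hat s+H\hat y=s-Hy$, hence $2\hat s=s-Hy+z$. Using (2.3), we obtain

$$2(p'-x_+)=2(1-\lambda)(p-x)+z,\qquad |z|_B^2=\Delta(H)-4\hat s^T\hat y. \tag{2.4}$$

Since $h$ is monotone, $|z|_B^2\le\Delta(H)=4\lambda^2\delta\,\varrho(x,H)^2$. The triangle inequality completes the proof. □

The next lemma bounds the effect of changing the metric.

**Lemma 2.2.** *If $H/t\le H'\le tH$ with $t\ge1$, then $\varrho(x,H')\le\sqrt t\,\varrho(x,H)$.*

**Proof.** Let $\xi,\xi'$ be the vectors $p-x$ for $H,H'$, and let $\varrho,\varrho'$ be the residuals. The corresponding vectors $v$ are $-g(x)-B\xi$ and $-g(x)-B'\xi'$. Monotonicity of $h$ gives

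$$\varrho^2+\varrho'^2\le\xi^T(B+B')\xi'=(B^{1/2}\xi)^T(Z+Z^{-T})(B'^{1/2}\xi'),\qquad Z=B^{1/2}B'^{-1/2}.$$

The singular values of $Z$ lie in $[t^{-1/2},t^{1/2}]$, so its singular value decomposition yields $\|Z+Z^{-T}\|\le t^{1/2}+t^{-1/2}$. Therefore $(\varrho'-t^{1/2}\varrho)(\varrho'-t^{-1/2}\varrho)\le0$. □

Thus we need a metric that changes little in total and has a small violation on the pair that it is about to generate.

## 3 A variationally derived metric

### 3.1 The minimum violation matrix

Problems (2.1) and (2.2) are often easy only for structured $H$. We therefore fix a block diagonal pattern in which each block is either full or a multiple of the identity. Let $\mathcal H$ be the set of symmetric positive definite matrices with this pattern.

We identify a matrix with this pattern with the matrix obtained by shrinking each scalar block to one entry, and denote its order by $n$. The identification preserves products, inverses, square roots and the ordering. The symbols $\operatorname{tr}$ and $\det$ refer to the shrunken matrix. Thus $n=1$ for multiples of $I$, and $n=N$ for diagonal or full matrices.

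For a vector $z$ with subvectors $z_i$, let $\Pi(z)$ have the blocks $z_iz_i^T$ in the full positions and $|z_i|^2I$ in the scalar ones. Then $z^THz=\operatorname{tr}(H\Pi(z))$ for $H\in\mathcal H$.

In this section the pairs $(s_j,y_j)$ and weights $w_j>0$ are arbitrary. Given $H_0\in\mathcal H$ and $\omega>0$, we minimize

$$V_k(H)=\omega\Gamma(H)+\sum_{j<k}w_j\Delta_j(H),\qquad \Gamma(H)=\operatorname{tr}(HB_0+BH_0)-2n, \tag{3.1}$$

over $\mathcal H$. The term $\Gamma(H)\ge0$ is the violation of the fictitious equations $HB_0^{1/2}=H_0^{1/2}$. By (1.4), $V_k(H)$ differs by a constant from $\operatorname{tr}(BP_k+HQ_k)$, where

$$P_k=\omega H_0+\sum_{j<k}w_j\Pi(s_j),\qquad Q_k=\omega B_0+\sum_{j<k}w_j\Pi(y_j). \tag{3.2}$$

The following lemma is essentially known, see [14] and [19, Theorem 3.2].

**Lemma 3.1.** *For $P,Q\in\mathcal H$, the unique minimizer of $\operatorname{tr}(BP+HQ)$ over $\mathcal H$ is*

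$$M(P,Q)=Q^{-1/2}\big(Q^{1/2}PQ^{1/2}\big)^{1/2}Q^{-1/2}. \tag{3.3}$$

*The minimum equals $2\operatorname{tr}(Q^{1/2}PQ^{1/2})^{1/2}$.*

**Proof.** The matrix $M=M(P,Q)$ belongs to $\mathcal H$ and satisfies $MQM=P$. Hence

$$\operatorname{tr}(BP+HQ)-2\operatorname{tr}(MQ)=\operatorname{tr}\big((H-M)B(H-M)Q\big),$$

which is positive unless $H=M$. □

For full matrices write $P_k=SS^T$, $Q_k=YY^T$, where $S,Y$ contain the weighted fictitious and actual pairs. Then (3.3) equals $SXS^T$, where $X$ is the pseudoinverse of $(AA^T)^{1/2}$. This is the formula of the first update in [19], with no equation imposed exactly.

Denote

$$M_k=M(P_k,Q_k),\qquad D_k=\omega^{-n}\sqrt{\det P_k\det Q_k}.$$

Then $M_0=H_0$ and $1=D_0\le D_1\le\cdots$.

**Lemma 3.2.** *For $i\le k$ and every $\bar H\in\mathcal H$,*

$$\frac{D_i}{D_k}M_i\le M_k\le\frac{D_k}{D_i}M_i, \tag{3.4}$$

$$D_k\le\Big(1+\frac{\Gamma(\bar H)}{2n}+\frac1{2n\omega}\sum_{j<k}w_j\sigma_j(\bar H)\Big)^n. \tag{3.5}$$

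**Proof.** The matrix square root is monotone [4], so $M(P,Q)$ is nondecreasing in $P$. Lemma 3.1 gives $M(P,Q)^{-1}=M(Q,P)$, so it is nonincreasing in $Q$. Moreover, $M(\alpha P,\beta Q)=\sqrt{\alpha/\beta}\,M(P,Q)$.

All eigenvalues of $P_i^{-1}P_k$ are at least one, so none exceeds their product $\alpha=\det P_k/\det P_i$. Thus $P_i\le P_k\le\alpha P_i$, and likewise $Q_i\le Q_k\le\beta Q_i$ with $\beta=\det Q_k/\det Q_i$. It follows that

$$\beta^{-1/2}M_i\le M_k\le\alpha^{1/2}M_i.$$

Since $\alpha,\beta\ge1$ and $\sqrt{\alpha\beta}=D_k/D_i$, we obtain (3.4).

The $2n$ eigenvalues of $\bar BP_k$ and $\bar HQ_k$ are positive. Their product is $\omega^{2n}D_k^2$ and their sum is $\omega(2n+\Gamma(\bar H))+\sum_{j<k}w_j\sigma_j(\bar H)$. The arithmetic–geometric mean inequality gives (3.5). □

### 3.2 Violation of the next QN equation

A change of metric may require a new factorization, so we allow it to be postponed. Fix $\tau\ge1$ and set

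$$H_k=M_{i(k)},\qquad i(0)=0,\qquad i(k+1)=\begin{cases}k+1&\text{if }D_{k+1}>\tau D_{i(k)},\\ i(k)&\text{otherwise.}\end{cases} \tag{3.6}$$

Then $D_k\le\tau D_{i(k)}$ for all $k$. For $\tau=1$ we have $H_k=M_k$.

**Theorem 3.1.** *Suppose that $w_j\sigma_j(H_j)\le1$ for $j<k$. Then for every $\bar H\in\mathcal H$,*

$$\sum_{j<k}w_j\sigma_j(H_j)\le\tau\sum_{j<k}w_j\sigma_j(\bar H)+\tau\omega\Gamma(\bar H)+\ln D_k. \tag{3.7}$$

**Proof.** Since $M_j$ minimizes $V_j$,

$$V_{j+1}(M_{j+1})\ge V_j(M_j)+w_j\Delta_j(M_{j+1}).$$

We sum these inequalities, use $V_0(M_0)=0$ and $V_k(M_k)\le V_k(\bar H)$, and add $2\sum w_jb_j$ to both sides. This gives

$$\sum_{j<k}w_j\sigma_j(M_{j+1})\le\omega\Gamma(\bar H)+\sum_{j<k}w_j\sigma_j(\bar H). \tag{3.8}$$

Let $t_j=D_{j+1}/D_j$. Since $D_{j+1}/D_{i(j)}\le\tau t_j$, (3.4) implies $\sigma_j(H_j)\le\tau t_j\sigma_j(M_{j+1})$. Therefore

$$w_j\sigma_j(H_j)\le\tau w_j\sigma_j(M_{j+1})+(1-1/t_j)\,w_j\sigma_j(H_j)\le\tau w_j\sigma_j(M_{j+1})+\ln t_j.$$

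Summation and (3.8) yield (3.7). □

## 4 The best fixed metric

**Assumption 4.1.** *The mapping $g$ is Lipschitz continuous and strongly monotone.*

A *difference pair* is a pair $s=x'-x\ne0$, $y=g(x')-g(x)$. Taking the supremum over all such pairs, define

$$\chi(H)=\sup\frac{\sigma(H)}{2b}=1+\sup\frac{\Delta(H)}{2b},\qquad q(H)=\sqrt{\frac{\chi(H)-1}{\chi(H)+1}}. \tag{4.1}$$

Under Assumption 4.1, $\chi(H)$ is finite. Let $\chi_*,q_*$ be the infima of these quantities over $\mathcal H$. By Lemma 2.1, each iteration with a fixed metric $H$ multiplies the residual by at most $1-\lambda+\lambda q(H)$.

This bound contains those of [7, 8]. Let $g=\nabla f$, where $f$ is $\mu$-strongly convex and $L$-smooth in the norm $|\cdot|_{\bar B}$, and put $\kappa=L/\mu$. By [18, Theorem 2.1.12], $y^T\bar Hy+\mu L\,s^T\bar Bs\le(\mu+L)b$. For $H=\bar H/\sqrt{\mu L}$ this gives

$$\chi(H)\le\tfrac12\big(\sqrt\kappa+1/\sqrt\kappa\,\big),\qquad q(H)\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{4.2}$$

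If we only know that $b\ge\mu|s|_{\bar B}^2$ and $|y|_{\bar H}\le L|s|_{\bar B}$, then $\chi(\bar H/L)\le\kappa$.

For linear $g$, the bound is attained in every metric by a problem with linear equality constraints.

**Lemma 4.1.** *Let $g(x)=Jx$ satisfy Assumption 4.1 and let $H$ be fixed. There are a subspace with normal cone $h$ and a point $x_0\neq0$ such that (1.1) has the solution $0$ and $x_k=(1-\lambda+\lambda q(H))^kx_0$.*

**Proof.** Write $q=q(H)$. By compactness there is $e\ne0$ with $|e-HJe|_B=q|e+HJe|_B$. Define $p,v$ by

$$p+Hv=e-HJe,\qquad p-Hv=q(e+HJe).$$

The right-hand sides have equal $B$-norms, so $p^Tv=0$. If $h$ is the normal cone of $\operatorname{span}\{p\}$, then $p,v$ solve (2.1) at $x=e$. Since $2(p-e)=(q-1)(e+HJe)$, (2.2) gives $x_+=(1-\lambda+\lambda q)e$. The iteration is linear, so we can take $x_0=e$. □

The optimal value in [19, Theorem 3.2], applied to $A$, is $2\|A\|_*-2\operatorname{Tr}A$. The next theorem shows that for full matrices this minimum violation determines the best fixed-metric bound exactly.

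**Theorem 4.1.** *Let Assumption 4.1 hold and let $\mathcal H$ contain all symmetric positive definite matrices.*

*(a) We have*

$$\chi_*=\sup\frac{\|S^TY\|_*}{\operatorname{Tr}S^TY},$$

*where the columns of $S,Y$ range over all finite nonempty families of positive multiples of difference pairs.*

*(b) Let $g(x)=Jx$, let $J_s,J_a$ be the symmetric and skew-symmetric parts of $J$, and define $\theta\in[0,\pi/2)$ by $\tan\theta=\|J_s^{-1/2}J_aJ_s^{-1/2}\|$. Then $\chi_*=1/\cos\theta$ and $q_*=\tan(\theta/2)$.*

**Proof.** (a) For $A=S^TY$ and any $H$,

$$2\|A\|_*\le2\|B^{1/2}S\|_F\|H^{1/2}Y\|_F\le\operatorname{Tr}(S^TBS+Y^THY)\le2\chi(H)\operatorname{Tr}A.$$

Hence the supremum is at most $\chi_*$.

Conversely, let $0<\chi'<\chi_*$ and take $H_0=I$, $\omega=\tau=1$. Choose difference pairs successively so that $\sigma_j(M_j)\ge2\chi'b_j$, and set $w_j=1/\sigma_j(M_j)$. Then $w_j\sigma_j(I)\le\chi(I)/\chi'$, so $\ln D_k=O(\ln k)$ by (3.5).

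Assumption 4.1 makes $g$ a bijection of $\mathcal R^N$. Thus there is a finite family $S_0,Y_0$ of scaled difference pairs with $S_0S_0^T\ge I$ and $Y_0Y_0^T\ge I$. Append the pairs $\sqrt{w_j}(s_j,y_j)$, $j<k$, to obtain $S,Y$. By (3.7), every $\bar H$ satisfies

$$\operatorname{Tr}(S^T\bar BS+Y^T\bar HY)\ge\Gamma(\bar H)+\sum_{j<k}w_j\sigma_j(\bar H)\ge k-\ln D_k.$$

By Lemma 3.1 the minimum of the left-hand side is $2\|A\|_*$, because $SS^TYY^T$ and $AA^T$ have the same nonzero eigenvalues. On the other hand, $2\operatorname{Tr}A\le2\operatorname{Tr}S_0^TY_0+k/\chi'$. Letting $k\to\infty$, we see that the supremum is at least $\chi'$.

(b) A linear change of variables preserves $\chi_*$, so we may assume $J=I+K$ with $K^T=-K$ and $\|K\|=\tan\theta$. The matrix $B=(J^TJ)^{1/2}$ commutes with $J$, and

$$\sigma(H)=2s^TBs\le2|s|^2/\cos\theta=2b/\cos\theta.$$

Thus $1\le\chi_*\le1/\cos\theta$, which settles the case $K=0$. Otherwise, let the columns of $S$ be an orthonormal basis of an invariant plane on which $K$ has norm $\tan\theta$. Then $S^TJS$ has trace $2$ and both singular values equal to $1/\cos\theta$, so (a) gives equality. The value of $q_*$ follows from (4.1). □

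## 5 Implementation

We normalize each QN equation by the residual of the iteration that produced it.

**Algorithm 5.1**

*Data:* A class $\mathcal H$, a matrix $H_0\in\mathcal H$ and parameters $\lambda\in(0,1]$, $\omega>0$, $\tau\ge1$.

*Step 1: Initiation.* Choose $x_0$. Set $P:=\omega H_0$, $Q:=\omega B_0$, $\bar D:=1$ and $k:=0$.

*Step 2: Splitting step.* Compute $p$ from (2.1). If $p=x$, stop. Otherwise compute $x_+$ from (2.2) and set $s:=x_+-x$, $y:=g(x_+)-g(x)$.

*Step 3: Basic matrices updating.* Set $w:=1/|s+Hy|_B^2$, $P:=P+w\Pi(s)$, $Q:=Q+w\Pi(y)$ and $D:=\omega^{-n}\sqrt{\det P\det Q}$.

*Step 4: VM update.* If $D>\tau\bar D$, set $H_+:=M(P,Q)$ and $\bar D:=D$. Otherwise set $H_+:=H$. Increase $k$ by one and go to Step 2.

No previous vectors are stored. For scalar or diagonal matrices, Steps 3 and 4 take $O(N)$ operations. For full matrices they take $O(N^2)$ operations if Cholesky factors of $P,Q$ are updated, plus $O(N^3)$ for each change of metric.

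For $H_k=\zeta_kI$ and $\tau=1$, the rule is simply

$$\zeta_k^2=\frac{\omega\zeta_0+\sum_{j<k}w_j|s_j|^2}{\omega/\zeta_0+\sum_{j<k}w_j|y_j|^2}.$$

For diagonal matrices the same formula applies to each coordinate.

## 6 Global convergence

If the algorithm stops, it has found a solution, so we assume that it does not stop. For a comparison matrix $\bar H\in\mathcal H$ and a number $\chi>0$, put

$$\Lambda_k=n\ln\Big(1+\frac{\Gamma(\bar H)}{2n}+\frac{\chi k}{4n\omega}\Big),\qquad E_k=\tau\omega\Gamma(\bar H)+\Lambda_k. \tag{6.1}$$

Both quantities grow only logarithmically with $k$.

**Theorem 6.1.** *Let Assumption 4.1 hold, let $\bar H\in\mathcal H$ be arbitrary and let $\chi=\chi(\bar H)$. Then the iterates of Algorithm 5.1 converge to the unique solution $x_*$ of (1.1), and for $k\ge1$,*

$$\frac{\varrho(x_k,H_0)}{\varrho(x_0,H_0)}\le e^{\Lambda_k}\left(1-\lambda+\lambda\sqrt{\frac{\tau\chi-1+2E_k/k}{\tau\chi+1}}\,\right)^k. \tag{6.2}$$

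*In particular, the left-hand side is at most $\varepsilon\in(0,1)$ whenever*

$$k\ge E_k+\frac{\tau\chi+1}{\lambda}\Big(\Lambda_k+\ln\frac1\varepsilon\Big). \tag{6.3}$$

*If $\tau>1$, the metric changes at most $\Lambda_k/\ln\tau$ times in the first $k$ iterations.*

**Proof.** (i) Let $\delta_j=w_j\Delta_j(H_j)\in[0,1]$, which is the number $\delta$ of Lemma 2.1. By (1.4) and the choice of $w_j$,

$$w_j\sigma_j(H_j)=\frac{1+\delta_j}2\le1,\qquad w_j\sigma_j(\bar H)\le2\chi w_jb_j=\chi\,\frac{1-\delta_j}2. \tag{6.4}$$

Thus (3.5) gives $\ln D_k\le\Lambda_k$. Each change of metric multiplies $\bar D$ by more than $\tau$, which proves the last assertion.

Theorem 3.1 and (6.4) yield

$$\sum_{j<k}(1+\delta_j)\le\tau\chi\sum_{j<k}(1-\delta_j)+2E_k,$$

or equivalently

$$\bar\delta_k:=\frac1k\sum_{j<k}\delta_j\le\frac{\tau\chi-1+2E_k/k}{\tau\chi+1}. \tag{6.5}$$

(ii) Write $\varrho_k=\varrho(x_k,H_k)$. Lemmas 2.1 and 2.2, together with (3.4), give

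$$\varrho_{j+1}\le\sqrt{D_{i(j+1)}/D_{i(j)}}\,\big(1-\lambda+\lambda\sqrt{\delta_j}\,\big)\varrho_j.$$

We multiply these inequalities and use the arithmetic–geometric mean inequality and concavity of the square root. Applying Lemma 2.2 once more to return to $H_0$, we get

$$\varrho_k\le\sqrt{D_k}\,\Big(1-\lambda+\lambda\sqrt{\bar\delta_k}\Big)^k\varrho_0,\qquad \varrho(x_k,H_0)\le\sqrt{D_k}\,\varrho_k. \tag{6.6}$$

With (6.5) this proves (6.2). Since $\sqrt{1-u}\le1-u/2$ for $u\le1$, the right-hand side of (6.2) is at most

$$\exp\Big(\Lambda_k-\frac{\lambda(k-E_k)}{\tau\chi+1}\Big),$$

which proves the assertion about (6.3).

(iii) By (1.4), (2.1) and (2.3),

$$|s_k|_{B_k}\le2\lambda\varrho_k,\qquad |p_k-x_k|_{B_k}=|g(x_k)+v_k|_{H_k}=\varrho_k.$$

Moreover, $H_0/D_k\le H_k\le D_kH_0$ and $D_k=O(k^n)$. The Euclidean norms of these three vectors are therefore bounded by $\varrho_k$ times a polynomial in $k$.

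By (6.5) and (6.6), $\varrho_k\to0$ R-linearly. Hence $\sum|s_k|<\infty$, so $x_k$ has a limit $x_*$, and $p_k\to x_*$, $v_k\to-g(x_*)$. The graph of $h$ is closed, so $x_*$ solves (1.1). The solution is unique by strong monotonicity. Finally, $|x_k-x_*|\le\sum_{j\ge k}|s_j|$ gives

$$\limsup_{k\to\infty}|x_k-x_*|^{1/k}\le1-\lambda+\lambda\limsup_{k\to\infty}\sqrt{\bar\delta_k}. \tag{6.7}$$

□

Under the hypotheses of (4.2), the coefficient of $\ln(1/\varepsilon)$ in (6.3) is $O(\sqrt\kappa)$ for fixed $\lambda,\tau$, where $\kappa$ may be measured in any metric of the class. A poor initial matrix enters outside the logarithm only through $\omega\Gamma(\bar H)$, while $1/\omega$ enters only inside it. The estimate therefore favors a small $\omega$.

We can now answer the question of Section 1.

**Theorem 6.2.** *Let Assumption 4.1 hold and let $\tau=1$. For every maximal monotone $h$ and all $x_0$, $H_0\in\mathcal H$ and $\omega>0$, Algorithm 5.1 satisfies*

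$$\limsup_{k\to\infty}|x_k-x_*|^{1/k}\le1-\lambda+\lambda q_*. \tag{6.8}$$

*If $g$ is continuously differentiable near $x_*$, then $q_*$ may be replaced by its value for the linear mapping $J=g'(x_*)$. For full matrices the bound then equals $1-\lambda+\lambda\tan(\theta/2)$, with $\theta$ as in Theorem 4.1. If in addition $J$ is symmetric and $\lambda=1$, the convergence is R-superlinear.*

**Proof.** Since $E_k/k\to0$, (6.5) gives $\limsup\bar\delta_k\le q(\bar H)^2$. The iterates do not depend on $\bar H$, so we may take the infimum over $\mathcal H$. Then (6.8) follows from (6.7).

In the differentiable case, $y_j=Js_j+o(|s_j|)$, and $J$ has a positive definite symmetric part. Fix $\bar H\in\mathcal H$ and let $\chi'$ exceed the value of $\chi(\bar H)$ for $J$. Then $\sigma_j(\bar H)\le2\chi'b_j$ for all but finitely many $j$. Hence (6.5) holds with $\chi'$ in place of $\chi$ and with a constant added to the same $E_k$. We conclude as before and apply Theorem 4.1(b). □

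The same metric can be used when smoothness belongs to $g$ and strong monotonicity to $h$, as for a smooth convex loss with a strongly convex regularizer. The cost is one more solution of (2.1) per iteration.

**Theorem 6.3.** *Instead of Assumption 4.1, suppose that some $\bar H\in\mathcal H$ and $\chi>0$ satisfy*

$$y^T\bar Hy\le\chi\,s^Ty,\qquad \hat s^T\bar B\hat s\le\chi\,\hat s^T\hat y$$

*for all differences $(s,y)$ of points of the graph of $g$ and all differences $(\hat s,\hat y)$ of points of the graph of $h$. Let $\lambda=1/2$. In Step 3 use the pair $(p'-p,y)$ with weight $w=1/(2\varrho(x,H)^2)$, where $p'$ solves (2.1) at $x_+$ with the current $H$. Then for $k\ge1$,*

$$\frac{\varrho(x_k,H_0)}{\varrho(x_0,H_0)}\le e^{\Lambda_k}\Big(\frac{\tau\chi+4E_k/k}{\tau\chi+1}\Big)^{k/2}.$$

**Proof.** We use the notation from the proof of Lemma 2.1. Write $\varrho=\varrho(x,H)$, $\hat b=\hat s^T\hat y$ and $\gamma=\varrho(x_+,H)^2/\varrho^2$, and let $\hat\sigma$ be the function $\sigma$ for the pair $(\hat s,y)$.

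By (2.3) and (2.4),

$$p'-x_+=\hat s+Hy=\tfrac12(p-x+z),\qquad |z|_B^2=\varrho^2-4(b+\hat b).$$

The first expression for $p'-x_+$ gives $\gamma\varrho^2\le2\hat\sigma(H)$. The second gives $\gamma\varrho^2\le\varrho^2-2(b+\hat b)$. Consequently

$$\gamma\le4w\hat\sigma(H),\qquad w\hat\sigma(\bar H)\le w\chi(b+\hat b)\le\chi(1-\gamma)/4.$$

Further, $|y|_H^2\le|s+Hy|_B^2=\varrho^2$ and $|\hat s|_B^2\le|s-Hy|_B^2\le\varrho^2$, so $w\hat\sigma(H)\le1$.

Now (3.5) gives $\ln D_k\le\Lambda_k$, and Theorem 3.1 gives

$$\sum_{j<k}\gamma_j\le\tau\chi\sum_{j<k}(1-\gamma_j)+4E_k.$$

As in part (ii) of the proof of Theorem 6.1, $\varrho(x_k,H_0)\le D_k\,\varrho(x_0,H_0)\prod_{j<k}\sqrt{\gamma_j}$. The arithmetic–geometric mean inequality completes the proof. □

For example, if $g$ is the gradient of an $L$-smooth convex function and $h$ is $\mu$-strongly monotone, the hypotheses hold with $\bar H=I/\sqrt{\mu L}$ and $\chi=\sqrt{L/\mu}$.

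## 7 Conclusions

The violation (1.2) controls the contraction of DR splitting, and for full matrices its minimum determines the best fixed-metric bound. For strongly monotone Lipschitz continuous $g$, minimizing the weighted violation of all previous QN equations attains this bound asymptotically in each of the classes considered, with no problem constants. Allowing the factor $\tau>1$ in $\chi$ reduces the number of metric changes in $k$ iterations to $O(n\ln k)$.

The optimality is a worst-case statement over $h$, and for a particular $h$ another metric may be faster. The analysis assumes exact resolvents and does not cover problems that are merely monotone. The method has not been tested numerically.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári: *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems 24 (2011).

[2] H.H. Bauschke, P.L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

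[3] E. Berglund, J. Zhang, M. Johansson: *Soft quasi-Newton: Guaranteed positive definiteness by relaxing the secant constraint*, arXiv:2403.02448, 2024.

[4] R. Bhatia: Positive Definite Matrices, Princeton University Press, 2007.

[5] Y.-C. Chu, W. Gao, Y. Ye, M. Udell: *Provable and practical online learning rate adaptation with hypergradient descent*, arXiv:2502.11229, 2025.

[6] W. Gao, Y.-C. Chu, Y. Ye, M. Udell: *Gradient methods with online scaling*, arXiv:2411.01803, 2024.

[7] P. Giselsson: *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, J. Fixed Point Theory Appl. 19 (2017) 2241–2270.

[8] P. Giselsson, S. Boyd: *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control 62 (2017) 532–544.

[9] E. Hazan, A. Agarwal, S. Kale: *Logarithmic regret algorithms for online convex optimization*, Machine Learning 69 (2007) 169–192.

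[10] B.S. He, H. Yang, S.L. Wang: *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl. 106 (2000) 337–356.

[11] R. Jiang, A. Mokhtari: *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626, 2024.

[12] A. Kalai, S. Vempala: *Efficient algorithms for online decision problems*, J. Comput. System Sci. 71 (2005) 291–307.

[13] J. Ko, T. Parshakova, D. Cai, R.M. Gower: *SoftServe: A scalable quasi-Newton method for deep learning*, arXiv:2610.02182, 2026.

[14] X.-L. Li: *Preconditioned stochastic gradient descent*, IEEE Trans. Neural Netw. Learn. Syst. 29 (2018) 1454–1466.

[15] P.-L. Lions, B. Mercier: *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979) 964–979.

[16] D.A. Lorenz, Q. Tran-Dinh: *Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence*, Comput. Optim. Appl. 74 (2019) 67–92.

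[17] M.T. McCann, B. Wohlberg: *Robust and simple ADMM penalty parameter selection*, IEEE Open J. Signal Process. 5 (2024) 402–420.

[18] Y. Nesterov: Introductory Lectures on Convex Optimization, Kluwer, 2004.

[19] J. Vlček, L. Lukšan: *Two limited-memory optimization methods with minimum violation of the previous quasi-Newton equations*, Report V-1280, ICS AS CR, Prague, 2020.

[20] Z. Xu, M.A.T. Figueiredo, T. Goldstein: *Adaptive ADMM with spectral penalty parameter selection*, Proc. AISTATS, PMLR 54 (2017) 718–727.
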